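# The cost of filtering partially observed functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed curve can be classified from its first $d$ scores, obtained by integrating fixed basis functions over the observed fragment. We ask how much this filtering costs. Consider Fourier scores, Gaussian noise with spectral decay $|j|^{-2\alpha}$, and informative missingness. We show that, to first order, filtering raises the Bayes error exactly as if a further length $\alpha^2/(\pi\Omega_a d)^2$ were missing at each endpoint $a$ of the fragment. The constant $\Omega_a$ comes from the equilibrium measure of the fragment. In a shift model, we then show that the Gaussian kernel classifier, optimally tuned in the usual range, has excess error of exact order $1/\log n$. This happens even when complete curves allow a polynomial rate. In an elementary example, no orthonormal basis improves the power of $\log n$ for more than a null set of censoring times, whereas one extra score per endpoint restores a polynomial rate.

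## 1 Introduction

In two-group functional classification, a label $Y\in\{0,1\}$ is predicted from a random curve $\chi$. A common first step, called filtering, replaces $\chi$ by its first $d$ coefficients in an orthonormal basis $\{\psi_j\}$. Mojirsheibani, Nguyen and Shaw (2018), henceforth MNS, extend this step to incomplete curves. When $\chi$ is seen only on a set $s$, they use the scores $\int_s\chi\psi_j$, $j\le d$, with one basis for all missing patterns, and apply a kernel classifier. The functions $\psi_j$ are no longer orthogonal on $s$, so it is not clear how much these scores retain.

The earlier work that bears on this question falls into two groups: (a) statistical results on filters and fragments, and (b) results on approximation near an endpoint.

Under (a), Biau et al. (2005) for complete curves, and MNS for fragments, show by martingale convergence that the loss due to filtering vanishes as $d\to\infty$. They give no rate. Delaigle and Hall (2013) and Kraus and Stefanucci (2019) study Gaussian-type discriminants for fragments, and the latter prove convergence to the optimal error along regularization paths. Logarithmic rates are familiar when the regression function depends nonparametrically on the whole curve (Mas, 2012; Meister, 2016). The logarithmic rate found below has a different source, since it occurs even when one score of the complete curve is sufficient.

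Under (b), restricted Fourier series are known as Fourier extensions, and they resemble Legendre series (Huybrechs, 2010; Webb et al., 2020). Polynomial Galerkin methods approximate endpoint singularities at a doubled rate (Gui and Babuška, 1986; Stephan and Suri, 1989). The closest exact result that we know of is Theorem 1.2 of Danka and Totik (2018), on Christoffel functions at the end of an arc. Its constant agrees with ours when $\alpha=1$. We need the fractional norms $H^{-\alpha}$, on several arcs, for every real $\alpha>1/2$.

Section 2.1 sets up the model. Section 2.2 gives the exact first-order loss due to filtering, which appears to be new, and Section 2.3 gives the resulting rate of the kernel classifier. Section 2.4 treats an example and arbitrary bases. The proofs are collected in Section 3.

## 2 Fragments and the loss due to filtering

### 2.1 Background

Let $\mathcal I=[0,1]$, with its ends identified. Put $\psi_1=1$, $\psi_{2j}=\sqrt2\cos2\pi jx$ and $\psi_{2j+1}=\sqrt2\sin2\pi jx$, and let $S_d$ be the span of $\psi_1,\dots,\psi_d$. As in Bugni (2012) and MNS, there are finitely many patterns $s_1=\mathcal I,s_2,\dots,s_M$, and $\delta=k$ means that $\chi$ is observed on $s_k$. For $k\ge2$, the set $s_k\ne\mathcal I$ is a finite union of disjoint closed arcs of positive length. We call their endpoints *cuts*. The filtered fragment is
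$$\mathbf X^{(d,k)}=\Big(\int_{s_k}\chi\psi_1,\dots,\int_{s_k}\chi\psi_d\Big).$$
Let $L^*$ be the Bayes error based on $(\delta,\chi|_{s_\delta})$, and let $L_d$ be the Bayes error based on $(\delta,\mathbf X^{(d,\delta)})$.

*Assumption (G).* The noise $\xi$ is a centered stationary Gaussian process on $\mathcal I$. Its covariance function has Fourier coefficients $\lambda_j>0$, with $\lambda_j=|2\pi j|^{-2\alpha}(1+O(1/|j|))$ for some $\alpha>1/2$.

This includes the periodic Matérn processes. The Fourier basis is the principal component basis of $\xi$, so the setting is favorable to the filter.

Write $Q(u,v)=\operatorname{Cov}(\langle u,\xi\rangle,\langle v,\xi\rangle)$, and let $\mathcal H(s)$ be the completion of $L^2(s)$ in the associated norm $\|\cdot\|_Q$. Let $m$ belong to the periodic Sobolev space $H^{\alpha+1}(\mathcal I)$. The best direction for separating $\xi$ from $\xi+m$ on $s$ is the element $u\in\mathcal H(s)$ that satisfies $Q(u,v)=\langle v,m\rangle$ for all $v\in\mathcal H(s)$. For a subspace $V\subset\mathcal H(s)$, the squared Mahalanobis distance is
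$$\sup_{v\in V}\frac{\langle v,m\rangle^2}{Q(v,v)}=\|u\|_Q^2-\operatorname{dist}_Q^2(u,V).\tag{1}$$
We denote it by $\Delta^2(s)$ when $V=\mathcal H(s)$, and by $\Delta_d^2(s)$ when $V=1_sS_d$.

Let $\omega$ be the density on $\mathcal I$ of the equilibrium measure of $s$. This is the probability measure on $s$ that minimizes the energy with kernel $-\log|\sin\pi(x-y)|$. For a cut $a$, put
$$\Omega_a=\lim_{x\to a,\ x\in s}|x-a|^{1/2}\omega(x),\qquad c_a=\frac{\alpha^2}{\pi^2\Omega_a^2}.\tag{2}$$
For a single gap of length $g$, the classical density of an arc gives $c_a=(2\alpha^2/\pi)\cot(\pi g/2)$. Finally, let $s^t$ be the set obtained by shortening $s$ by $c_at$ at every cut $a$.

### 2.2 Reduction to finite dimensions

**Theorem 1.** *Suppose that (G) holds, and let $s$ be an incomplete pattern. There are linearly independent continuous linear functionals $J_a$ on $H^{\alpha+1}(\mathcal I)$, one for each cut, such that for every $m$,*
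$$\lim_{d\to\infty}d^2\big[\Delta^2(s)-\Delta_d^2(s)\big]=\sum_ac_aJ_a(m)^2=\lim_{t\downarrow0}\frac{\Delta^2(s)-\Delta^2(s^t)}{t}.$$

The number $J_a(m)$, defined in Lemma 1, measures the singularity of $u$ at $a$. For $\alpha=1$, it is the point mass of $u$ at $a$.

**Remark 1.** For complete curves, the loss is $\sum|\hat m_j|^2/\lambda_j$, summed over the discarded frequencies. This is $o(d^{-2})$, and it eventually vanishes if $m$ is a trigonometric polynomial. On a fragment, the loss has exact order $d^{-2}$ for all $m$ outside a proper closed subspace. Extra smoothness of $m$ does not help, and a larger $\alpha$ does not change the exponent.

**Remark 2.** The proof uses the covariance only through (5) below and the equivalence of norms stated there. Theorem 1 therefore also holds for the nonperiodic process with spectral density $(1+\lambda^2)^{-\alpha}$, on any fragment that does not contain both 0 and 1.

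To pass to misclassification errors, we use the following model.

*Assumption (M).* There is a finite vector $Z$ of measurable linear functionals of $\xi$, with $m_i:=\mathbb E[Z_i\,\xi(\cdot)]\in H^{\alpha+1}(\mathcal I)$, such that
$$\mathbb P\{Y=y,\ \delta=k,\ \chi\in dx\}=\rho_{yk}(Z(x))\,\mathbb P\{\xi\in dx\}.$$
Each $\rho_{yk}$ is twice continuously differentiable. It and its first two derivatives are bounded by $Ce^{C|z|}$.

By the Cameron–Martin formula, (M) covers $\chi=Ym+\xi$ with $m\in H^{\alpha+1}(\mathcal I)$, together with logistic missingness depending on $Y$ and on finitely many integrals $\int f\chi$. Here $f$ may be any function of bounded variation, because then $|\hat f_j|=O(1/|j|)$ and $\alpha>1/2$. The integrals may involve the unobserved part of the curve, as in the mechanism (13) of MNS.

By the *shift model* we mean the special case where $\chi=Ym+\xi$, the noise is independent of $(Y,\delta)$, and $p_{yk}=\mathbb P\{Y=y,\delta=k\}>0$ for all $y$ and $k$.

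Let $L^*(t)$ be the Bayes error when $\delta$ is still observed, but the curve is seen only on $s_\delta^t$.

**Theorem 2.** *Suppose that (G) and (M) hold.*

**(i)** *The following limits exist, are finite, and are equal:*
$$\lim_{d\to\infty}d^2(L_d-L^*)=\lim_{t\downarrow0}\frac{L^*(t)-L^*}{t}.$$

**(ii)** *In the shift model, with $\Delta_k=\Delta(s_k)$ and $\varphi$ the standard normal density, their value is*
$$\sum_{k\ge2:\ \Delta_k>0}\frac{\sqrt{p_{0k}p_{1k}}}{2\Delta_k}\,\varphi\Big(\frac{\Delta_k}2\Big)\exp\Big\{-\frac{\log^2(p_{1k}/p_{0k})}{2\Delta_k^2}\Big\}\sum_{a\in\partial s_k}c_aJ_a(m)^2 .$$

**(iii)** *The loss $L_d-L^*$ becomes $o(d^{-2})$ if one further score is appended for each cut. These scores depend only on $\alpha$ and the pattern. For $\alpha=1$, they are the values $\chi(a)$.*

### 2.3 The kernel classifier

Given $n$ independent observations and $\theta=(d,h_1,\dots,h_M)$, the classifier of MNS with Gaussian kernel assigns a curve with pattern $k$ to class 1 when
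$$\sum_{i=1}^n(2Y_i-1)I\{\delta_i=k\}\exp\Big\{-\frac{|\mathbf X^{(d,k)}-\mathbf X_i^{(d,k)}|^2}{2h_k^2}\Big\}>0 .$$
Let $L_n(\theta)$ be its error, conditional on the data. A deterministic sequence of grids $\Theta_n$ is called *admissible* if $|\Theta_n|$ grows at most polynomially and all members of $\Theta_n$ satisfy
$$d\le d_n=o(\log n),\qquad h_k\le1,\qquad nh_k^d\ge1.\tag{3}$$
The conditions of Theorem 4 of MNS imply $d_n=o(\log n)$. The bandwidths singled out in that theorem satisfy (3) for large $n$.

**Theorem 3.** *Consider the shift model under (G), and suppose that $J_a(m)\ne0$ for some cut $a$.*

**(i)** *There is $c>0$ such that, for all admissible grids, almost surely,*
$$\liminf_{n\to\infty}\ (\log n)\min_{\theta\in\Theta_n}\big[L_n(\theta)-L^*\big]\ge c .$$

**(ii)** *There is a deterministic sequence $\theta_n$ satisfying (3) such that $L_n(\theta_n)-L^*=O(1/\log n)$ almost surely.*

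**Remark 3.** Part (i) covers every data-driven choice from the grid. Its explanation is Lemma 5: a discriminant whose coefficients have size at most $1/h$ loses at least a multiple of $1/(d\log(e/h))$. Condition (3) says that $d\log(1/h)\le\log n$. We do not treat smaller bandwidths, except that Theorem 2 gives a lower bound of order $d_n^{-2}$ for every classifier that uses at most $d_n$ scores.

### 2.4 An example, and other bases

Take periodic Ornstein–Uhlenbeck noise, $\lambda_j=(1+4\pi^2j^2)^{-1}$, and let the classes differ by a vertical shift, $m\equiv1$. Let $M=2$ and $s_2=[\tau,1]$, so that some curves are left censored.

The inverse covariance is $1-d^2/dx^2$. Apply it to the function that equals 1 on $s_2$ and $\cosh(x-\tau/2)/\cosh(\tau/2)$ in the gap. With $\mathrm{ev}_a$ denoting the unit mass at $a$, this gives
$$u=1_{[\tau,1]}+\tanh(\tau/2)\,(\mathrm{ev}_\tau+\mathrm{ev}_1).\tag{4}$$
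Hence
$$\Delta^2(s_2)-\Delta^2_d(s_2)\sim\frac4\pi\tanh^2\Big(\frac\tau2\Big)\cot\Big(\frac{\pi\tau}2\Big)\,d^{-2}.$$

For complete curves, the first score is sufficient, and the bound (11) below gives the kernel classifier the rate $O(n^{-2/5})$. Once a positive fraction of the curves is censored, the best admissible rate is $1/\log n$. If censored curves are instead represented by $(\int_\tau^1\chi,\ \chi(\tau),\ \chi(1))$, then (4) and (11) give the rate $O(n^{-2/7})$.

It is natural to suspect that the Fourier basis is at fault. The next result shows that no basis chosen without regard to $\tau$ does essentially better.

**Theorem 4.** *In this example, replace $\{\psi_j\}$ by any orthonormal basis of $L^2[0,1]$. For Lebesgue-almost every $\tau$, the following holds. Let $\kappa>0$, and let $\Theta_n$ be admissible grids whose members satisfy $nh_k^d\ge e^{\sqrt{\log n}}$. Then, almost surely, for all large $n$,*
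$$\min_{\theta\in\Theta_n}\big[L_n(\theta)-L^*\big]\ge(\log n)^{-1-\kappa}.$$

## 3 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Fix an incomplete pattern $s$. Opening the circle inside a gap, we regard $s$ as a subset of $\mathbb R$ of diameter less than one.

Write $\|\cdot\|_r$ for the norm of $H^r(\mathbb R)$. Let $\Lambda_\pm^r$ be the Fourier multipliers $(1\pm d/dx)^r$, and put $\Lambda^{-2\alpha}=\Lambda_+^{-\alpha}\Lambda_-^{-\alpha}$. We use the following standard facts.

* We have $\|f\|_r=\|\Lambda_\pm^rf\|_0$. The kernel of $\Lambda_\pm^r$ is smooth off the diagonal, and its commutator with a $C_c^\infty$ function has order $r-1$.
* The operator $\Lambda_+^r$ is causal: $\Lambda_+^rf$ on $(-\infty,x)$ depends only on $f$ on $(-\infty,x)$. The operator $\Lambda_-^r$ is anticausal.
* For $f$ supported in $[0,\infty)$, we have $\Lambda_+^{-\alpha}f=e^{-x}I^\alpha(e^xf)$, where $I^\alpha f(x)=\Gamma(\alpha)^{-1}\int_0^x(x-y)^{\alpha-1}f(y)\,dy$.
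* (Rellich.) A weakly null sequence in $H^r$, supported in a fixed compact set, tends to zero in $H^{r-1}$.

By (G), $\|\cdot\|_Q$ is equivalent to $\|\cdot\|_{-\alpha}$ on $L^2(s)$. Thus $\mathcal H(s)$ consists of the elements of $H^{-\alpha}$ supported in $s$. Smooth functions supported in the interior of $s$ are dense in it (McLean, 2000, Theorem 3.29).

By Poisson summation, the periodic kernel with coefficients $(1+4\pi^2j^2)^{-\alpha}$ differs from the kernel of $\Lambda^{-2\alpha}$ by a smooth function near $s\times s$. These coefficients differ from $\lambda_j$ by $O(|j|^{-2\alpha-1})$. Therefore
$$Q(v,v')=\langle v,\Lambda^{-2\alpha}v'\rangle+\langle v,Rv'\rangle,\qquad R:\mathcal H(s)\to H^{\alpha+1}(\mathbb R)\ \text{bounded}.\tag{5}$$

Choose $\eta_0\in(0,1)$ so that the $3\eta_0$-neighborhoods of the cuts are disjoint on the circle. *Cutoffs* are smooth functions $\zeta_a:\mathbb R\to[0,1]$ that are supported in $(a-\eta_0,a+\eta_0)$ and equal one near $a$. Local arguments are written for a left endpoint, translated to $a=0$. Right endpoints are handled by reflection.

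The first lemma is a one-dimensional Wiener–Hopf argument; see Grubb (2015) for the general theory.

**Lemma 1.** *The direction $u$ is locally in $H^{1-\alpha}$ in the interior of $s$. On $(-\eta_0,\eta_0)$, it equals $\Lambda_+^\alpha W$, where $W\in L^2(\mathbb R)$ vanishes on $(-\infty,0)$ and $W|_{(0,\infty)}\in H^1$. The functionals $J_a(m):=W(0+)$ are linear, continuous and linearly independent.*

PROOF OF LEMMA 1

By (5), $\Lambda^{-2\alpha}u=m-Ru$ in the interior of $s$. For $\vartheta\in C_c^\infty$, put
$$F=\vartheta(m-Ru)+[\Lambda^{-2\alpha},\vartheta]u,$$
so that $\|F\|_{\alpha+1}\le C\|m\|_{H^{\alpha+1}}$. If $\vartheta$ is supported in the interior of $s$, then $\Lambda^{-2\alpha}(\vartheta u)=F$. Hence $\vartheta u\in H^{1-\alpha}$.

Now let $\vartheta$ equal one on $[-\eta_0,\eta_0]$ and be supported in $(-2\eta_0,2\eta_0)$. Put $W=\Lambda_+^{-\alpha}(\vartheta u)$, which vanishes on $(-\infty,0)$ by causality. On $(0,\infty)$ we have $\Lambda_-^{-\alpha}W=F$. By anticausality, $W=\Lambda_-^\alpha F$ on $(0,\infty)$, and $\Lambda_-^\alpha F\in H^1$. Linearity and continuity of $J_a$ follow.

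For independence, put
$$u_a=\zeta_a\Lambda_+^\alpha(e^{-x}1_{x>0})\in\mathcal H(s).$$
It differs from $\Lambda_+^\alpha(e^{-x}1_{x>0})$ by a Schwartz function. Also, $\Lambda_-^{-\alpha}(e^{-x}1_{x>0})$ equals $2^{-\alpha}e^{-x}$ for $x>0$ and is smooth for $x<0$. So the restriction of $\Lambda^{-2\alpha}u_a+Ru_a$ to $s$ extends to a function $m^{a}\in H^{\alpha+1}(\mathcal I)$, whose best direction is $u_a$. We have $J_a(m^a)=1$, and $J_{a'}(m^a)=0$ for $a'\neq a$. $\square$

Put $w=e^xW$. If $\zeta_a=1$ on $(-\eta,\eta)$, then causality gives, for every continuous $p$,
$$\|\zeta_a(u-1_sp)\|_{-\alpha}\ge e^{-\eta}\,\|w-I^\alpha(e^xp)\|_{L^2(0,\eta)}.\tag{6}$$

**Lemma 2.** *Fix a family of cutoffs.*

*(i) Let $V_n$ be increasing closed subspaces of $\mathcal H(s)$ with dense union, and let $e_n$ be the residual of the $Q$-projection of $u$ on $V_n$. Then $\sum_a\|\zeta_ae_n\|_{-\alpha}^2\le(1+o(1))\|e_n\|_Q^2$.*

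*(ii) Let $g_{a,n}\in L^2$ be supported in $s\cap[a-\eta_0,a+\eta_0]$, and suppose that $g_{a,n}/\sigma_n\to0$ weakly, where $\sigma_n>0$. Using the sign $+$ at left endpoints and $-$ at right endpoints,*
$$\Big\|\sum_a\zeta_a\Lambda_\pm^\alpha g_{a,n}\Big\|_Q^2\le\sum_a\|g_{a,n}\|_0^2+o(\sigma_n^2).$$

PROOF OF LEMMA 2

(i) We may assume $e_n\ne0$. Since $e_n\perp V_n$, the sequence $e_n/\|e_n\|_Q$ is weakly null. Thus $\|e_n\|_{-\alpha-1}=o(\|e_n\|_Q)$, and (5) gives $\|e_n\|_{-\alpha}\sim\|e_n\|_Q$. Moreover,
$$\|\zeta_ae_n\|_{-\alpha}\le\|\zeta_a\Lambda_+^{-\alpha}e_n\|_0+C\|e_n\|_{-\alpha-1}.$$
Square, sum over $a$, and use $\sum_a\zeta_a^2\le1$.

(ii) We have $\|g_{a,n}\|_0=O(\sigma_n)$ and $\|g_{a,n}\|_{-1}=o(\sigma_n)$. So the $a$-th summand has $H^{-\alpha}$ norm at most $\|g_{a,n}\|_0+o(\sigma_n)$, and $H^{-\alpha-1}$ norm $o(\sigma_n)$. In (5), the term containing $R$ is then $o(\sigma_n^2)$. So are the cross terms, because the supports are separated. $\square$

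Let $E_\ell(w)$ be the distance in $L^2(0,\eta)$ from $w$ to the span of $x^\alpha,\dots,x^{\alpha+\ell-1}$. This span is the image under $I^\alpha$ of the polynomials of degree less than $\ell$.

**Lemma 3.** *For $w\in H^1(0,\eta)$ and $\ell\ge1$,*
$$\Big|E_\ell(w)-\frac{\alpha|w(0)|\sqrt\eta}{\ell+\alpha}\Big|\le\frac{C\eta\,\|w'\|_{L^2(0,\eta)}}{\ell},$$
*where $C$ depends only on $\alpha$. For fixed $w$ and $\eta$, the left side is $o(1/\ell)$.*

PROOF OF LEMMA 3

By scaling, take $\eta=1$. The Müntz formula (Borwein and Erdélyi, 1995, Section 4.2) states that the $L^2(0,1)$ distance from 1 to the span of the powers $x^{\beta_j}$, for distinct $\beta_j>0$, is $\prod_j\beta_j/(\beta_j+1)$. Hence $E_\ell(1)=\alpha/(\ell+\alpha)$. It remains to bound $E_\ell(w)$ when $w(0)=0$.

The symmetric operator $y\mapsto-(x(1-x)y')'+\alpha^2y/x$ maps $x^\beta$ to $\beta(\beta+1)x^\beta+(\alpha^2-\beta^2)x^{\beta-1}$. Orthonormalizing $x^\alpha,x^{\alpha+1},\dots$ therefore produces a complete system of eigenfunctions $y_j$, with eigenvalues $(j+\alpha)(j+\alpha+1)$. Bessel's inequality for the quadratic form of the operator, together with $w(x)^2\le x\|w'\|^2$, gives
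$$\sum_{j\ge0}(j+\alpha)(j+\alpha+1)\langle w,y_j\rangle^2\le\int_0^1\Big(x(1-x)w'^2+\frac{\alpha^2w^2}x\Big)dx\le C\|w'\|^2 .$$
Since $E_\ell(w)^2=\sum_{j\ge\ell}\langle w,y_j\rangle^2$, both assertions follow. $\square$

We next recall some potential theory (Ransford, 1995). On the cylinder $\mathbb C/\mathbb Z$, with $z=x+iy$, let
$$G(z)=\int_s\log|\sin\pi(z-x')|\,\omega(x')\,dx'+\text{const},$$
normalized to vanish on $s$. This function is continuous, and it is positive and harmonic off $s$. The difference $G-\pi|y|$ is bounded and nonnegative, and $G\le C\operatorname{dist}(z,s)^{1/2}$ near $s$.

At the cut 0, apply Schwarz reflection to $z\mapsto G(z^2)$ on a half disc, and use $\partial_yG(x+i0)=\pi\omega(x)$. This gives
$$G(z)=(2\pi\Omega_a+o(1))\,|\operatorname{Im}\sqrt z|,\qquad z\to0.\tag{7}$$
Let $\mathcal T_N=S_{2N+1}$. The maximum principle gives the Bernstein–Walsh inequality
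$$|p(z)|\le e^{2NG(z)}\sup_s|p|,\qquad p\in\mathcal T_N.\tag{8}$$

**Lemma 4.** *(i) For $p\in\mathcal T_N$, we have $\sup_s|p|\le CN^C\|1_sp\|_{-\alpha}$.*

*(ii) Let $0<\varrho<\eta_0$ and $\zeta\in C_c^\infty(-\varrho,\varrho)$. Let $q_N$ be entire functions, real on $\mathbb R$, such that $|q_N|\le CN^Ce^{(2-\epsilon)NG}$ on $|z|\le2\varrho$ for some $\epsilon>0$. Then $\inf_{p\in\mathcal T_N}\sup_s|\zeta q_N-p|=O(N^{-K})$ for every $K$.*

PROOF OF LEMMA 4

(i) Normalize so that $\sup_s|p|=1$. By (8) and Cauchy's estimate on discs of radius $N^{-2}$, we have $|p^{(j)}|\le C_jN^{2j}$ on $s$. Hence $|p|\ge1/2$ on an interval of length $cN^{-2}$ inside some component $[a,a']$. With $K=\lceil\alpha\rceil$, put $v=1_{[a,a']}(x-a)^K(a'-x)^Kp$. Then $\|v\|_\alpha\le CN^{2K}$, while $\langle1_sp,v\rangle\ge cN^{-2K-2}$. The claim follows by duality.

(ii) We use an almost analytic extension, as in Dyn'kin (1993). By the Hahn–Banach theorem, it suffices to bound $\int\zeta q_N\,d\nu$ for measures $\nu$ on $s$ that have total variation one and annihilate $\mathcal T_N$.

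The function $\tilde\nu(z)=\int\cot\pi(z-x')\,d\nu(x')$ is analytic off $s$, and it is $O(e^{-2\pi(N+1)|y|})$ as $|y|\to\infty$. On $\{G=1/N\}$ we have $\operatorname{dist}(z,s)\ge cN^{-2}$, so $|\tilde\nu|\le CN^2$ there. The maximum principle, applied to $\log|\tilde\nu|+2NG$, gives $|\tilde\nu|\le CN^2e^{-2NG}$ on $\{G\ge1/N\}$. Elsewhere, use $|\tilde\nu|\le C/|y|$. Thus
$$|\tilde\nu(z)|\le CN^2|y|^{-1}e^{-2NG(z)},\qquad 0<|y|\le1 .$$

Let $\tilde\zeta$ be $\sum_{j\le K}\zeta^{(j)}(x)(iy)^j/j!$, multiplied by a smooth function of $y$ that equals one near 0 and is supported in $|y|<\varrho$. Then $|\bar\partial\tilde\zeta|\le C_K|y|^K$. The Cauchy–Pompeiu formula on the cylinder, together with $G\ge\pi|y|$, gives
$$\Big|\int\zeta q_N\,d\nu\Big|\le\iint|\bar\partial\tilde\zeta|\,|q_N|\,|\tilde\nu|\,dx\,dy\le C_KN^{C+2}\int|y|^{K-1}e^{-\epsilon\pi N|y|}dy .$$
The right side is $O(N^{C+2-K})$, and $K$ is arbitrary. $\square$

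PROOF OF THEOREM 1

Write $J_a=J_a(m)$. By (1) and monotonicity in $d$, the first equality amounts to
$$N^2\operatorname{dist}_Q^2(u,1_s\mathcal T_N)\to\sum_a\frac{\alpha^2J_a^2}{(2\pi\Omega_a)^2}.\tag{9}$$

*Lower bound.* Let $1_sp_N$ be the projection of $u$ on $1_s\mathcal T_N$. By Lemma 4(i), $\sup_s|p_N|\le CN^C$. Fix $\epsilon>0$, and choose $\rho\in(0,1]$ with $\sinh(\rho/2)\le(1+\epsilon)\rho/2$.

The Bernstein ellipse of $[0,\eta]$ with parameter $e^\rho$ is the curve $z=\eta\sin^2((\phi+i\rho)/2)$, $\phi\in\mathbb R$. On it, $|z|\le2\eta$ and $|\operatorname{Im}\sqrt z|\le\sqrt\eta\sinh(\rho/2)$. For small fixed $\eta$, (7) and (8) therefore give
$$|e^zp_N(z)|\le CN^C\exp\{(1+\epsilon)^2\,2\pi\Omega_a\sqrt\eta\,N\rho\}$$
on the ellipse. Put $\ell=\lceil(1+\epsilon)^3\,2\pi\Omega_a\sqrt\eta\,N\rceil$. By Bernstein's theorem, $e^xp_N$ can be approximated on $[0,\eta]$ by a polynomial of degree less than $\ell$, with error at most $Ce^{-\ell\rho}$ times this bound. That error is exponentially small in $N$. By (6) and Lemma 3,
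$$\liminf_N N\|\zeta_a(u-1_sp_N)\|_{-\alpha}\ge e^{-\eta}\liminf_NNE_\ell(w)=\frac{e^{-\eta}\alpha|J_a|}{(1+\epsilon)^3\,2\pi\Omega_a}.$$
Let $\eta\to0$, then $\epsilon\to0$, and apply Lemma 2(i).

*Upper bound.* Fix $\eta=\eta_0/2$ and $\epsilon\in(0,1)$. Put $\ell=\lfloor(1-\epsilon)2\pi\Omega_a\sqrt\eta\,N\rfloor$. Let $P$ be the polynomial of degree less than $\ell$ for which $I^\alpha P$ is closest to $w$ in $L^2(0,\eta)$.

The polynomial $I^{\lceil\alpha\rceil}P=I^{\lceil\alpha\rceil-\alpha}I^\alpha P$ is bounded in $L^2(0,\eta)$. The Nikolskii and Markov inequalities then give $\sup_{[0,\eta]}|P|\le CN^C$. By the Bernstein–Walsh inequality for an interval,
$$|P(z)|\le CN^C\exp\big\{2\ell\,|\operatorname{Im}\arcsin\sqrt{z/\eta}|\big\}.$$
As $z\to0$, the exponent is $(2\ell/\sqrt\eta)(1+o(1))|\operatorname{Im}\sqrt z|$. By (7), there is a fixed $\varrho<\eta$ such that $q_N=e^{-z}P$ satisfies the hypothesis of Lemma 4(ii).

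Choose $\zeta_a$ supported in $(-\varrho,\varrho)$, and put $g_a=e^{-x}(w-I^\alpha P)1_{(0,\eta)}$. Causality gives
$$\zeta_au=\zeta_a\Lambda_+^\alpha g_a+1_s\zeta_aq_N .$$
By Lemma 4(ii), the last term lies within $o(1/N)$ of $1_s\mathcal T_N$. By Lemma 3,
$$\limsup_N N\|g_a\|_0\le\frac{\alpha|J_a|}{(1-\epsilon)2\pi\Omega_a}.$$
Also $Ng_a\to0$ weakly, because $w-I^\alpha P$ is orthogonal to $x^{\alpha+j}$ for $j<\ell$.

It remains to approximate $u_0=(1-\sum_a\zeta_a)u$. This belongs to $H^{1-\alpha}$ and is supported in the interior of $s$. Let $\vartheta$ be smooth, supported in that interior, and equal to one near the support of $u_0$. Let $\Pi$ be the Fourier partial sum of order $\lfloor N/2\rfloor$. Then
$$\|u_0-\vartheta\,\Pi u_0\|_{-\alpha}=\|\vartheta(u_0-\Pi u_0)\|_{-\alpha}=o(1/N).$$
Moreover, $\vartheta\,\Pi u_0$ is uniformly within $o(1/N)$ of $(\Pi\vartheta)(\Pi u_0)\in\mathcal T_N$. Lemma 2(ii), followed by $\epsilon\to0$, completes the proof of (9).

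*Shortening the fragment.* This part is a variational formula of Hadamard type. For $v\in\mathcal H(s^t)$ and small $t$, we have $\Lambda_+^{-\alpha}\zeta_a(u-v)=W$ on $(0,c_at)$. Lemma 2(i) gives
$$\operatorname{dist}_Q^2(u,\mathcal H(s^t))\ge t\sum_ac_aJ_a^2+o(t).$$
Conversely, put $g_a=W1_{(0,c_at)}$. Then $u-\sum_a\zeta_a\Lambda_\pm^\alpha g_a$ is supported in $s^t$, and $g_a/\sqrt t\to0$ weakly. Lemma 2(ii) gives the reverse inequality. $\square$

PROOF OF THEOREM 2

Fix $k$, and write $s=s_k$ and $\Psi=\rho_{1k}-\rho_{0k}$. In this proof, expectations and covariances refer to the law of $\xi$. If the functionals in a closed subspace $V\subset\mathcal H(s)$ are observed, the contribution of pattern $k$ to the Bayes error is
$$\tfrac12\mathbb P\{\delta=k\}-\tfrac12\,\mathbb E\big|\mathbb E[\Psi(Z)\mid V]\big| .$$
Put $Z_s=\mathbb E[Z\mid\mathcal H(s)]$. Let $\Sigma_s$ be its covariance matrix, and let $B$ be the covariance matrix of $Z_s-\mathbb E[Z\mid V]$.

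For a vector $v$, the number $v^\top Bv$ is the squared distance from $V$ to the best direction for $\sum_iv_im_i$. By Theorem 1, both for filtering with $t=d^{-2}$ and for shortening to $s^t$,
$$B=tB_0+o(t),\qquad (B_0)_{ij}=\sum_ac_aJ_a(m_i)J_a(m_j).$$
For $k=1$, this holds with $B_0=0$, by Remark 1.

Work on the range of $\Sigma_s$, which contains that of $B$. If this range is $\{0\}$, there is nothing to prove. Put $F(z)=\mathbb E\Psi(z+Z-Z_s)$, and let $\varphi_\Sigma$ denote the centered normal density with covariance $\Sigma$. By independence of orthogonal Gaussian components, for small $B$,
$$\mathbb E\big|\mathbb E[\Psi(Z)\mid V]\big|=\int|A_B|,\qquad A_B(z)=\varphi_{\Sigma_s-B}(z)\,\mathbb EF\big(z+N(0,B)\big).$$
Taylor's formula and dominated convergence, justified by the bounds in (M), give $A_B=A_0+tA'+o(t)$ in $L^1$, where
$$A'=\tfrac12\varphi_{\Sigma_s}\operatorname{tr}(B_0\nabla^2F)-\tfrac12F\operatorname{tr}(B_0\nabla^2\varphi_{\Sigma_s}).$$
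Consequently,
$$\frac1t\Big(\int|A_B|-\int|A_0|\Big)\to\int_{A_0\ne0}\operatorname{sign}(A_0)\,A'+\int_{A_0=0}|A'| .$$
The limit is the same for filtering and for shortening. Summing over $k$ proves (i).

In the shift model, the contribution of pattern $k$ is a function $\mathcal L_k$ of the Mahalanobis distance. Differentiating the usual two-normal error formula gives
$$\mathcal L_k'(\Delta)=-\sqrt{p_{0k}p_{1k}}\,\varphi(\Delta/2)\exp\{-\log^2(p_{1k}/p_{0k})/(2\Delta^2)\}.\tag{10}$$
Together with Theorem 1, this proves (ii).

For (iii), append the scores $\langle u_a,\chi\rangle$, with $u_a$ as in Lemma 1. For $\alpha=1$, we have $u_a=\mathrm{ev}_a$. Every $J_a$ vanishes at $m_i-\sum_{a'}J_{a'}(m_i)m^{a'}$. So Theorem 1 now gives $B=o(d^{-2})$, and the expansion above applies with $B_0=0$. $\square$

The proofs of Theorems 3 and 4 concern discriminants with bounded coefficients. For any orthonormal basis, with $S_d$ the span of its first $d$ members, put
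$$D(d,b)=\min\big\{\|u-1_sp\|_Q^2:\ p\in S_d,\ \|p\|_{L^2(\mathcal I)}\le e^b\big\}.$$

**Lemma 5.** *For the Fourier basis, if $J_a(m)\ne0$ for some cut of $s$, then $D(d,b)\ge c/(db)$ for all $d,b\ge1$.*

PROOF OF LEMMA 5

By Lemma 3, there is $\eta_1\le\eta_0/2$ such that $E_\ell(w)\ge c_1\sqrt\eta/\ell$ for all $\eta\le\eta_1$ and $\ell\ge1$. Put $\ell=\lceil C_1b\rceil$ and $\eta=\ell/(4\pi ed)$, where $C_1\ge4$ is chosen below. If $\eta>\eta_1$, then $d\le Cb$, and Theorem 1 gives $D(d,b)\ge c/d^2\ge c/(db)$.

Suppose that $\eta\le\eta_1$. Every $p$ in the minimum satisfies $|p(z)|\le\sqrt{2d}\,e^{b+\pi d|z|}$. By Cauchy's estimate on $|z|=e\eta$, the Taylor polynomial of $e^xp$ of degree $\ell-1$ has error at most
$$C\sqrt d\,e^{b+\ell/4-\ell}\le C\sqrt d\,e^{-\ell/2}$$
on $[0,\eta]$. After applying $I^\alpha$, this error has $L^2(0,\eta)$ norm at most
$$C\eta^{\alpha+1/2}\sqrt d\,e^{-\ell/2}\le C\sqrt{\eta\ell}\,e^{-\ell/2}.$$
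For large $C_1$, this is less than $c_1\sqrt\eta/(2\ell)$. Now (6) gives $\|u-1_sp\|_Q^2\ge c\eta/\ell^2\ge c/(db)$. $\square$

**Lemma 6.** *Consider the shift model, any orthonormal basis, admissible grids, and a pattern $s=s_k$ with $\Delta=\Delta(s)>0$. Almost surely, for all large $n$, every $\theta\in\Theta_n$ with $nh_k^de^d\ge e^{\sqrt{\log n}}$ satisfies*
$$L_n(\theta)-L^*\ge c\,D\big(d,\ C+\log(1/h_k)\big)-C(\log n)^{-2}.$$

PROOF OF LEMMA 6

It suffices to bound the excess error on pattern $k$. Write $h=h_k$. In class $y$, the score vector $\mathbf X$ has law $N(y\mathbf m,\Sigma)$. By Bessel's inequality, $\operatorname{tr}\Sigma\le A:=\mathbb E\int\xi^2$.

If $\mathbf m=0$, the excess error is bounded below by a positive constant, and the claim is immediate. Otherwise $|\mathbf m|\ge c$, since $|\mathbf m|$ is nondecreasing in $d$.

The kernel sum over class $y$, evaluated at $x$, has expectation $nf_y(x)$, where
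$$f_y(x)=\frac{p_{yk}}{\det(I+\Sigma/h^2)^{1/2}}\exp\big\{-\tfrac12(x-y\mathbf m)^\top(\Sigma+h^2I)^{-1}(x-y\mathbf m)\big\}.$$
Thus $\log(f_1/f_0)$ is affine, with slope $\beta=(\Sigma+h^2I)^{-1}\mathbf m$.

*The population rule.* Put $v^2=\beta^\top\Sigma\beta$. We have
$$v^2+h^2|\beta|^2=\beta^\top\mathbf m\le\Delta v,\qquad \beta^\top\mathbf m\ge|\mathbf m|^2/(A+1).$$
Hence $v\ge c$, $\beta^\top\mathbf m\le\Delta^2$ and $|\beta|\le\Delta/h$. The function $p=(\beta^\top\mathbf m/v^2)\sum_j\beta_j\psi_j$ therefore has norm at most $C/h$. It satisfies
$$\|u-1_sp\|_Q^2=\Delta^2-(\beta^\top\mathbf m/v)^2 .$$
By (10), every rule based on $\beta^\top\mathbf X$ has excess error at least $cD(d,C+\log(1/h))$. This applies in particular to $I\{f_1>f_0\}$.

*The sample rule.* Put $\gamma=(\log n)^{-2}$. Outside a set of $x$ of probability $\gamma$, the quadratic forms in $f_0$ and $f_1$ are at most $C(d+\log\log n)$. The arithmetic–geometric mean inequality gives $\det(I+\Sigma/h^2)\le(1+A/(dh^2))^d$. So, outside that set and for large $n$,
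$$nf_y(x)\ge(\log n)^{-C}e^{-Cd}\min\{n,\ nh^d(d/A)^{d/2}\}\ge e^{\frac12\sqrt{\log n}}.$$
Here we used $d=o(\log n)$ and $e^{-Cd}(d/A)^{d/2}\ge ce^d$.

At such an $x$, the Chernoff bound shows that either kernel sum has relative error above $\gamma$ with probability at most $4\exp\{-\gamma^2e^{\frac12\sqrt{\log n}}/3\}$. This is smaller than every power of $1/n$. Apply Fubini's theorem, Markov's inequality, a union bound over $\Theta_n$, and the Borel–Cantelli lemma. Almost surely, for large $n$, the set of $x$ at which such an error occurs has probability at most $2\gamma$, for all the parameters under consideration.

At every other $x$, the sample rule agrees with $I\{f_1>f_0\}$ unless $|\log(f_1/f_0)|\le3\gamma$. That event has probability at most $C\gamma$, because $v\ge c$. $\square$

PROOF OF THEOREM 3

(i) If $d\le\sqrt{\log n}$, Theorem 2(ii) gives
$$L_n(\theta)-L^*\ge L_d-L^*\ge c/d^2\ge c/\log n .$$
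If $d>\sqrt{\log n}$, then (3) implies the condition of Lemma 6. It also implies $d\,(C+\log(1/h_k))\le C\log n$. Lemmas 5 and 6 give the claim.

(ii) Take all bandwidths equal to $h\le1$. For each pattern, normalize the kernel sum as an estimator $\hat g$ of
$$g(x)=p_{1k}\varphi_\Sigma(x-\mathbf m)-p_{0k}\varphi_\Sigma(x).$$
Then $L_n(\theta)-L_d$ is at most the sum over patterns of $\int|\hat g-g|$.

Integrating the pointwise standard deviation, and using $\Sigma\le AI$, gives $\mathbb E\int|\hat g-\mathbb E\hat g|\le n^{-1/2}(C/h)^{d/2}$. Pinsker's inequality bounds the $L^1$ bias by $C\sqrt d\,h^2/\lambda_{\min}(\Sigma)$. One observation changes $\int|\hat g-g|$ by at most $2/n$. By McDiarmid's inequality and the Borel–Cantelli lemma, along any deterministic sequence $\theta_n$, almost surely for large $n$,
$$L_n(\theta_n)-L_d\le C\Big[\frac{(C/h)^{d/2}}{\sqrt n}+\max_k\frac{\sqrt d\,h^2}{\lambda_{\min}(\Sigma)}+\sqrt{\frac{\log n}n}\,\Big].\tag{11}$$
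The same argument applies to any fixed vector of $d$ linear features with nonsingular covariance. Taking $h=n^{-1/(d+4)}$ gives the polynomial rates stated in Section 2.4.

For Fourier scores, Lemma 4(i) and (8) give $\lambda_{\min}(\Sigma)\ge e^{-C_0d}$ for some $C_0\ge1$. For the complete pattern, this follows directly from (G). Take
$$d=\big\lfloor\sqrt{\log n/(2C_0)}\big\rfloor,\qquad h=e^{-C_0d}.$$
Then $nh^d\ge\sqrt n$, and the right side of (11) is $o(1/\log n)$. Finally, $L_d-L^*=O(1/\log n)$ by Theorem 2. $\square$

PROOF OF THEOREM 4

It suffices to consider $\tau\in[\tau_0,1-\tau_0]$, for a fixed $\tau_0>0$. Write $D_\tau$ for $D$ on the pattern $[\tau,1]$. We first show that, for $d,b\ge1$ and $\epsilon>0$,
$$\operatorname{Leb}\{\tau:D_\tau(d,b)\le\epsilon\}\le C\epsilon\,d\,(b+\log d).\tag{12}$$
The argument compares rank and volume, in the spirit of Morgenstern (1973) and Alon (2009).

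Let $U$ be the set in (12), and suppose that $|U|>0$. The objective defining $D_\tau$ is jointly continuous in $(\tau,p)$, so minimizers $p_\tau$ can be chosen measurably. Put
$$F_\tau(x)=1+\coth(\tau/2)\int_\tau^x(1-p_\tau),\qquad 0\le x\le1 .$$
All these functions lie in one space of dimension at most $d+2$. They satisfy $F_\tau(\tau)=1$ and $|F_\tau|\le Ce^b$.

By (4), for $\tau<x<1$, the number $\tanh(\tau/2)F_\tau(x)$ is the mass that $u-1_sp_\tau$ gives to $[\tau,x]$. Given $f\in L^2(\tau,1)$, test this measure against $y\mapsto\int_y^1f$, extended linearly across the gap. The test function has $H^1(\mathcal I)$ norm at most $C\|f\|$. By duality,
$$\int_\tau^1F_\tau^2\le C_2\,\epsilon,\qquad\tau\in U .$$

Let $r=\lceil C_3d(b+\log d)\rceil$, with $C_3$ large, and suppose that $|U|\ge8C_2r\epsilon$. Draw $r$ independent uniform points from $U$. The expected sum of $F_\tau(\tau')^2$, over the pairs of drawn points with $\tau<\tau'$, is at most $r^2C_2\epsilon/|U|\le r/8$.

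Hence there are $\tau_1<\dots<\tau_r$ such that the matrix $(F_{\tau_i}(\tau_j))$ has the form $T+E$. Here $E$ is strictly upper triangular with $\sum_{i,j}E_{ij}^2\le r/8$, and $T$ is lower triangular with unit diagonal.

The matrix $T+E$ has rank at most $d+2\le r/2$. So the squares of the $r-d-2$ smallest singular values of $T$ sum to at most $r/8$. By the arithmetic–geometric mean inequality, the product of these singular values is at most $2^{-r/2}$. Each remaining singular value is at most $Cre^b$. Therefore
$$1=\det T\le2^{-r/2}(Cre^b)^{d+2},$$
which is false when $C_3$ is large. This proves (12).

Fix $\kappa\in(0,1)$. Apply (12) with $d=2^i$, $b=2^j$ and $\epsilon=(db)^{-1-\kappa/2}$. The resulting measures are summable over $i,j\ge0$. So for almost every $\tau$, we have $D_\tau(d,b)>(db)^{-1-\kappa/2}$ for all but finitely many dyadic pairs.

For $\theta\in\Theta_n$, the pair $(d,\ C+\log(1/h_2))$ has product at most $C\log n$. It is therefore dominated, coordinatewise, by a dyadic pair whose product lies between $\log n$ and $C\log n$. Since $D_\tau$ is nonincreasing in both arguments, Lemma 6 gives, almost surely for large $n$,
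$$\min_{\theta\in\Theta_n}\big[L_n(\theta)-L^*\big]\ge c(\log n)^{-1-\kappa/2}-C(\log n)^{-2}\ge(\log n)^{-1-\kappa}.$$
Letting $\kappa$ and $\tau_0$ tend to zero along sequences completes the proof. $\square$
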